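\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\Var}{\operatorname{Var}}

\title{Source-channel separation at finite block-length: variable-length packets lose a logarithmic number of letters for independent $\psi$-mixing sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent, finite-alphabet, stationary $\psi$-mixing sources are to be sent over an arbitrary, possibly unknown network, each within a positive distortion level at which its rate-distortion function is positive. We prove that, if random codes are permitted, any system which delivers $N$ letters of each source with excess-distortion probability $\epsilon$ can be turned into a separated system which delivers $N-O(\log(N/\delta))$ letters with error at most $\epsilon+\delta$. The interface is one variable-length packet per source, and the compressors do not depend on the network. For polynomially small $\delta$, the order of the loss cannot be improved in general. If the mixing coefficients are summable, as for irreducible aperiodic Markov chains, and the rate-distortion function is differentiable at the given level, we also prove a central limit theorem for the packet length.
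\end{abstract}

\section{Introduction}

Agarwal, Mitter and Sahai showed that a black box which communicates a source within distortion $D$ can carry bits at every rate below $R(D)$. They did so for i.i.d.\ sources in \cite{AMS1} and for $\psi$-mixing sources in \cite{AMS2}. It follows that separation is optimal for independent unicast sessions over any medium; for memoryless sources and networks, see also \cite{TCDS}. These results are asymptotic. The error probability must vanish, and an unquantified $o(N)$ letters are lost.

At finite block-length, the usual form of separation is not optimal. For a memoryless source and channel with positive dispersions, and a fixed error probability, it loses on the order of $\sqrt N$ letters \cite{WIK,KV13}. This leaves the architectural question open. Does a system with a limited block-length need to know what it is carrying?

In this paper, it is proved that the network needs to know only the length of each compressed block. The main result, Theorem~\ref{Main}, concerns independent, finite-alphabet, stationary $\psi$-mixing sources with $D>0$ and $R(D)>0$. It assumes the excess-distortion criterion and permits random codes. Each source has a variable-length compressor, chosen without reference to the network, with the following property. Whatever error probability a joint source-channel system attains on $N$ letters, the same network can deliver the compressed packets for $N-O(\log(N/\delta))$ letters with error larger by at most $\delta$. The guarantee on delivery depends on the lengths of the packets and not on their contents.

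The theorem is complemented in three ways. The logarithmic loss is necessary in general when $\delta$ is polynomially small. If $K$ sessions must use packets of fixed length, an error $\epsilon$ becomes at most about $(K+1)\epsilon^{1/(K+1)}$, and this exponent is sharp. Finally, under summable mixing and at every $D$ where $R$ is differentiable, the packet length is asymptotically normal. This gives second-order limits for lossy compression and joint source-channel coding of Markov sources, although $R(D)$ itself has no known closed form for them in general.

\section{Paper outline}

Section~\ref{Not} fixes notation. Section~\ref{Info} defines two measures of the information in a source block, states their properties and discusses earlier work; the properties are proved in Appendix~\ref{App}. Section~\ref{Idea} explains the argument. The compressor is built in Section~\ref{Pack}. The main lemma, which carries packets over a black box, is in Section~\ref{MainL}. Section~\ref{Grow} contains the two estimates which convert a loss in bits into a loss in letters. The separation theorem is proved in Section~\ref{Sep} and applied to Markov sources in Section~\ref{Mark}. Sections~\ref{Disc} and~\ref{Fut} contain a discussion and open problems.

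\section{Notation and definitions}\label{Not}

Logarithms are to base 2, and $\ln$ is the natural logarithm. $Q$ is the standard normal tail function.

A \emph{task} consists of a random variable $S$ on a finite set $\mathbb S$, a finite reproduction set $\mathbb V$, and, for each $s$, a non-empty set $B(s)\subseteq\mathbb V$ of acceptable reproductions.

A source $X=(X_1,X_2,\ldots)$ is a stationary process on a finite set $\mathbb X$. For an interval $I$ of integers, $X_I=(X_i)_{i\in I}$. The reproduction alphabet $\mathbb Y$ is finite. The distortion measure $d:\mathbb X\times\mathbb Y\to[0,1]$ satisfies $\min_y d(x,y)=0$ for each $x$, and is extended to words by summation. The \emph{$n$-letter task} has $S=X_1^n$ and $B(x)=\{y\in\mathbb Y^n:d(x,y)\le nD\}$. The rate-distortion function is
\[
R(D)\triangleq\lim_{n\to\infty}\frac1n\min\{I(X_1^n;Y):E\,d(X_1^n,Y)\le nD\}.
\]
As in \cite{AMS2}, $\psi(\tau)$ is the supremum of
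\[
\left|\frac{\Pr(A\cap A')}{\Pr(A)\Pr(A')}-1\right|
\]
over $i\ge1$ and events $A\in\sigma(X_1^i)$, $A'\in\sigma(X_{i+\tau+1}^\infty)$ of positive probability. The source is $\psi$-mixing if $\psi(\tau)\to0$. The triple $(X,d,D)$ is called \emph{admissible} if $X$ is $\psi$-mixing, $D>0$ and $R(D)>0$. In that case $D<1$, and we write $R$ for $R(D)$.

Consider $K$ tasks, called sessions, with independent $S_1,\ldots,S_K$. A \emph{black box} is any transition probability $c$ from $\prod_k\mathbb S_k$ to $\prod_k\mathbb V_k$. It stands for a medium together with all its encoders, relays, feedback links and decoders. If its output on $(S_k)$ is $(V_k)$, its error is
\[
\epsilon(c)\triangleq\Pr\big(V_k\notin B_k(S_k)\text{ for some }k\big).
\]

A \emph{packet} is a binary string $p$, possibly empty, of length $|p|$. A \emph{compressor} is a pair of deterministic maps, from $\mathbb S$ to packets and from packets to $\mathbb V$. It fails when their composition is not acceptable.

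A \emph{transport code} has, for each session, an encoder from packets to channel inputs and a decoder from channel outputs to packets. The decoder is not told the length. The code may be random. Its randomness is shared by the two ends of a session, and is independent across sessions and independent of the packets and the channel. Let $e(\ell_1,\ldots,\ell_K)$ be the probability that some packet is not reproduced exactly, maximized over all packets of these lengths.

A \emph{packet architecture} consists of $K$ compressors and a transport code. If the compressors produce lengths $L_1,\ldots,L_K$, its error is defined to be
\begin{equation}\label{err}
\sum_{k=1}^K\Pr(\text{compressor $k$ fails})+E\,e(L_1,\ldots,L_K).
\end{equation}
This bounds the probability that some final reproduction is unacceptable.

The letters $C$ and $\gamma$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on the triples $(X,d,D)$.

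\section{Information measures used in this paper}\label{Info}

\subsection{Definitions}

Let $w:\mathbb S\times\mathbb V\to[0,1]$ satisfy $\max_v w(s,v)=1$ for each $s$. For a distribution $q$ on $\mathbb V$, put $Z_q(s)=\sum_v q(v)w(s,v)$. A distribution is \emph{optimal} for $w$ if it maximizes $E\log Z_q(S)$. One exists by compactness, and then $Z_q(S)>0$ almost surely. An optimal distribution is fixed for each $w$ used below.

For a task, take $w(s,v)=1\{v\in B(s)\}$ and let $q^*$ be optimal. Define
\[
\iota(s)\triangleq-\log q^*(B(s)).
\]
For the $n$-letter task, the random variable $\iota(X_1^n)$ is denoted by $\iota_n$.

For $\lambda\ge0$, take $S=X_1^n$ and $w(x,y)=2^{-\lambda d(x,y)}$, and let $q_{n,\lambda}$ be optimal. Define
\[
\jmath_{n,\lambda}(x)\triangleq-\log\sum_y q_{n,\lambda}(y)2^{-\lambda d(x,y)}\in[0,\lambda n].
\]
We write $\jmath_{I,\lambda}$ for $\jmath_{|I|,\lambda}(X_I)$, with value $0$ if $I$ is empty, and $\jmath_{n,\lambda}$ for $\jmath_{[1,n],\lambda}$. The index $\lambda$ is dropped when it is fixed.

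Fix an integer $\bar\lambda$ with $\bar\lambda D\ge\log|\mathbb Y|+1$. Put
\[
\Lambda_n\triangleq\{0,1/n,2/n,\ldots,\bar\lambda\},\qquad
J_n\triangleq\max_{\lambda\in\Lambda_n}(\jmath_{n,\lambda}-\lambda nD)\ge0 .
\]

\subsection{Properties}

The following four lemmas are proved in Appendix~\ref{App}. In the last three, $(X,d,D)$ is admissible and $\lambda,\lambda'\in[0,\bar\lambda]$.

\begin{lemma}\label{L1}
If $q$ is optimal for $w$, then
\begin{equation}\label{KT}
E\big[w(S,v)/Z_q(S)\big]\le1\quad\text{for every }v\in\mathbb V .
\end{equation}
Consequently, $E[Z_{q'}(S)/Z_q(S)]\le1$ for every distribution $q'$, and $E[1/Z_q(S)]\le|\mathbb V|$.
\end{lemma}

\begin{lemma}\label{L2}
Let $I_1,\ldots,I_r$ be disjoint subintervals of $I$ which leave $g$ letters of $I$ uncovered. Then
\begin{equation}\label{up}
E\,2^{\jmath_I-\sum_i\jmath_{I_i}}\le2^{\lambda g}.
\end{equation}
If at least $\tau$ letters lie between any two of the non-empty $I_i$, then
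\begin{equation}\label{low}
E\,2^{\sum_i\jmath_{I_i}-\jmath_I}\le(1+\psi(\tau))^{r-1}.
\end{equation}
\end{lemma}

\begin{lemma}\label{L3}
Let $t\ge0$.
\begin{itemize}
\item[(a)] For adjacent intervals $I,I'$, \ $\Pr(|\jmath_{I\cup I'}-\jmath_I-\jmath_{I'}|>t)\le C2^{-t/2}$.
\item[(b)] If $|\lambda-\lambda'|\,|I|\le1$, then $\Pr(|\jmath_{I,\lambda}-\jmath_{I,\lambda'}|>t)\le4\cdot2^{-t}$.
\item[(c)] $\Pr(\iota_n<\jmath_{n,\lambda}-\lambda nD-t)\le2^{-t}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{L4}
There is a function $F$ on $[0,\bar\lambda]$ with the following properties.
\begin{itemize}
\item[(a)] $|E\jmath_{n,\lambda}-nF(\lambda)|\le C$.
\item[(b)] $H(\lambda)\triangleq F(\lambda)-\lambda D$ is $1$-Lipschitz, and its maximum is $R$. If $R(\cdot)$ is differentiable at $D$, the only maximizer is $-R'(D)$.
\item[(c)] For each $\eta>0$, $\Pr(|\jmath_{n,\lambda}-nF(\lambda)|>\eta n)\le C2^{-\gamma n}$, where $C$ and $\gamma$ may depend on $\eta$ but not on $\lambda$ or $n$.
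\end{itemize}
\end{lemma}

\subsection{Intuition and earlier work}

About $\iota(s)$ bits suffice to describe $s$, because a codeword drawn from $q^*$ is acceptable with probability $2^{-\iota(s)}$. In the other direction, (\ref{KT}) says that no reproduction is acceptable for much of the probability on which $\iota$ is large. One function thus controls both covering and packing.

Lemma~\ref{L1} is not new. It is the optimality condition for log-optimal portfolios \cite{BC}, and for $\jmath$ it is the classical condition of rate-distortion theory \cite{Gal,Csi74}. The quantity $\iota$ was used as an ideal lossy code length by Kontoyiannis and Zhang \cite{KZ}. Up to a constant, $\jmath_{n,\lambda}$ is the tilted information of \cite{Kon,KV12}, applied to a whole block.

Sorting source blocks into classes and sending each class at its own rate goes back to Csisz\'ar \cite{Csi82}. Wang, Ingber and Kochman \cite{WIK} use this idea to attain the second-order limit for a memoryless source and channel; see also \cite{KV13}. Lossless transmission of Markov sources is treated in \cite{YH}, certain classes of unknown channels in \cite{MVD}, and general one-shot bounds in \cite{KV13,EF}. Second-order optimality is usually established by evaluating an achievability bound and a converse. For a general network neither is available, and we use the black-box reduction of \cite{AMS1,AMS2} instead.

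The dispersion of lossy compression is known for memoryless sources \cite{IK,KV12} and for Gauss-Markov sources \cite{TK}. We know of no earlier proof for finite-alphabet Markov sources at general distortion levels.

\section{Idea of the proof}\label{Idea}

The compressor gives a block $s$ a packet of about $\iota(s)$ bits. The transport code represents a packet of length $\ell$ by a fresh source block, conditioned on having packet length $\ell$. The black box therefore sees exactly the source law, and it fails exactly as often as before. When it does not fail, (\ref{KT}) rules out all other packets, provided that the packet is logarithmically many bits shorter than $\iota$. No property of the source is needed for this step.

To supply the missing bits, the box is run on $N$ letters while only $n$ are compressed. We then need $\iota_N-\iota_n$ to be of order $N-n$ already when $N-n$ is of order $\log n$. A law of large numbers does not give this, since $\iota_n$ itself may fluctuate on the scale $\sqrt n$. Nor can the extra letters serve as a separate channel, since the box may destroy all of them within its distortion budget.

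The quantities $\jmath$ are additive over adjacent intervals up to an error of constant size. It is therefore enough to show that $\iota_n=J_n+O(\log n)$ with high probability. This says that the trade-off between rate and distortion is nearly convex for the individual source block. It is proved by splicing two reproductions, one with too much distortion and one with too little.

\section{A procedure for making packets}\label{Pack}

\begin{lemma}\label{Comp}
Consider any task. Let $0<\delta\le1/4$, and let $m\ge\log|\mathbb V|$ be an integer. There is a compressor which fails with probability at most $\delta$ and gives $s$ a packet of length
\[
\ell(s)=\min\{m,\ \lceil\iota(s)+\log\ln(1/\delta)\rceil\}.
\]
Its decoder ignores leading zeros.
\end{lemma}

\begin{proof}
Draw an infinite i.i.d.\ list from $q^*$ and delete repetitions. At most $2^m$ entries remain; number them from $0$. Encode $s$ by the position of its first acceptable entry, written with $\ell(s)$ bits. If the position does not fit, send zeros.

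The position always fits when $\ell(s)=m$. Otherwise, it fails to fit with probability at most
\[
\big(1-2^{-\iota(s)}\big)^{2^{\ell(s)}}\le\delta .
\]
Average over $S$, and fix a list which does no worse than the average.
\end{proof}

\section{The main lemma: channel coding for packets}\label{MainL}

\begin{lemma}\label{Trans}
Consider any $K$ tasks with independent $S_k$. Let $L_k$ be a function of $S_k$ with values in $\{0,\ldots,m\}$. Let $0<\delta<1$ and $\kappa=\log((m+1)/\delta^2)$. There is a random transport code such that, for every black box $c$,
\begin{equation}\label{tr}
E\,e(L_1,\ldots,L_K)\le\epsilon(c)+2K\delta+\sum_{k=1}^K\Pr\big(L_k>0,\ \iota(S_k)<L_k+\kappa\big).
\end{equation}
If the packet lengths are distributed as $(L_k)$, then the input to $c$ is distributed as $(S_k)$, whatever the packets contain.
\end{lemma}

\begin{proof}
The sessions are coded independently, and the index $k$ is dropped.

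\emph{Codebook.} For each packet $p$ with $\Pr(L=|p|)>0$, draw an independent codeword $S_p$ from the law of $S$ given $L=|p|$. Other packets are encoded arbitrarily.

\emph{Decoder.} Call a length $\ell$ \emph{frequent} if $\ell\ge1$ and $\Pr(L=\ell)\ge\delta/(m+1)$. Given the output $v$, call $p$ a \emph{candidate} if
\[
|p|\text{ is frequent},\qquad v\in B(S_p),\qquad\iota(S_p)\ge|p|+\kappa .
\]
If there is exactly one candidate, output it. Otherwise, output the empty packet.

\emph{Analysis.} By symmetry, the error probability depends on the packets only through their lengths. Draw the lengths as $(L_k)$ and use any contents. The lengths and transmitted codewords then have the joint law of $(L_k,S_k)_{k\le K}$. This proves the last assertion. It also shows that all outputs are acceptable for the transmitted codewords, except with probability $\epsilon(c)$.

Condition on the packets sent and on the output $v$ of a session. The untransmitted codewords of that session keep their original laws. The expected number of wrong candidates is therefore at most
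\begin{align*}
\sum_{\ell\text{ frequent}}2^\ell\,
\frac{\Pr(L=\ell,\ v\in B(S),\ \iota(S)\ge\ell+\kappa)}{\Pr(L=\ell)}
&\le\frac{m+1}{\delta}\,2^{-\kappa}\,E\big[2^{\iota(S)}1\{v\in B(S)\}\big]\\
&\le\delta ,
\end{align*}
where the last step is (\ref{KT}).

Suppose that the output is acceptable and that there is no wrong candidate. An empty packet is then decoded correctly. A non-empty packet is decoded correctly unless its length is not frequent or its codeword has $\iota<L+\kappa$. The first event has probability at most $\delta$. Summing over the sessions gives (\ref{tr}).
\end{proof}

Lemmas~\ref{Comp} and~\ref{Trans} already give a separation theorem for arbitrary tasks, up to a short header.

\begin{thm}\label{One}
Consider any $K$ tasks on finite sets with independent $S_k$. Let $0<\delta\le1/4$, let $m\ge\max_k\log|\mathbb V_k|$ be an integer, and put
\[
h=\big\lceil\log\big((m+1)\delta^{-2}\ln(1/\delta)\big)\big\rceil+1 .
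\]
Use the compressors of Lemma~\ref{Comp}. Suppose that the first $h$ bits of each packet, or the whole packet if it is shorter, are delivered by other means. Then one random transport code carries the remaining bits over every black box $c$, with total error at most $\epsilon(c)+3K\delta$.
\end{thm}

\begin{proof}
A non-empty remainder has length $\ell(s)-h\le\iota(s)-\kappa$. Apply Lemma~\ref{Trans} to the remainders. The last sum in (\ref{tr}) vanishes, and the compressors contribute at most $K\delta$.
\end{proof}

\section{$\iota_n$ grows linearly on the logarithmic scale if $X$ is $\psi$-mixing}\label{Grow}

In this section, $(X,d,D)$ is admissible, $n\ge1$, $0<\delta\le1/4$ and
\[
u\triangleq\log(n/\delta)\ge2 .
\]
An assertion is said to hold \emph{typically} if it fails with probability at most $\delta/10$. Each proof below uses fewer than ten such assertions. Suppose that each of at most $Cn^2$ events has probability at most $Cn2^{-t/2}$. If $t$ is a large constant multiple of $u$, then typically none of them occurs. All union bounds below are of this kind.

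\begin{lemma}\label{Splice}
$\Pr(|\iota_n-J_n|>Cu)\le\delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L3}(c) and a union bound over $\Lambda_n$, typically $\iota_n\ge J_n-Cu$.

It remains to bound $\iota_n$ from above. By Lemma~\ref{L1}, $E2^{\iota_n}\le|\mathbb Y|^n$, so typically
\begin{equation}\label{triv}
\iota_n\le n\log|\mathbb Y|+Cu .
\end{equation}
This suffices when $n<3u$. Assume that $n\ge3u$.

For each $\lambda\in\Lambda_n$, generate a word $Y^\lambda$ from $X_1^n$ so that
\begin{equation}\label{joint}
\Pr(X_1^n=x,\ Y^\lambda=y)=\Pr(X_1^n=x)\,q_{n,\lambda}(y)\,2^{\jmath_{n,\lambda}(x)-\lambda d(x,y)} .
\end{equation}
For a prefix or suffix $I$ of $[1,n]$, let $q^I_\lambda$ be the marginal of $q_{n,\lambda}$ on $I$, and put $d_{I,\lambda}=d(X_I,Y^\lambda_I)$.

\emph{Step 1: every prefix and suffix of $Y^\lambda$ is nearly optimal.} We claim that typically, for all such $\lambda$ and $I$,
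\begin{equation}\label{piece}
q^I_\lambda\{y:d(X_I,y)\le d_{I,\lambda}\}\ge2^{\lambda d_{I,\lambda}-\jmath_{I,\lambda}-Cu}.
\end{equation}
Fix $\lambda$ and $I$, and fix $\tau$ with $\psi(\tau)\le1$. Obtain $I''$ from $[1,n]\setminus I$ by deleting the $\tau$ letters nearest to $I$, or all of them if there are fewer. By (\ref{up}), the event
\[
A=\{\jmath_n\le\jmath_I+\jmath_{I''}+\lambda\tau+t\}
\]
fails with probability at most $2^{-t}$.

On $A$, insert this bound on $\jmath_n$ into (\ref{joint}), and drop the distortion on the deleted letters. Sum first over the deleted source letters. The joint law of $(X_I,X_{I''})$ is at most twice the product of its marginals. Next sum over the source letters in $I''$; by (\ref{KT}), this contributes a factor of at most one. Finally, sum over the reproduction letters outside $I$. The result is
\begin{equation}\label{marg}
\Pr(A,\ X_I=x,\ Y_I^\lambda=y)\le C2^t\,\Pr(X_I=x)\,q^I_\lambda(y)\,2^{\jmath_{|I|}(x)-\lambda d(x,y)} .
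\end{equation}

Call $y$ \emph{bad} for $x$ if
\[
q^I_\lambda\{y':d(x,y')\le d(x,y)\}<2^{\lambda d(x,y)-\jmath_{|I|}(x)-2t}.
\]
Fix $x$, and group the bad words by the value $a\in\{0,\ldots,n\}$ of $\lceil d(x,y)\rceil$. Apply the definition to a word of the group which is farthest from $x$. This shows that the whole group has $q^I_\lambda$-mass at most $2^{\lambda a-\jmath_{|I|}(x)-2t}$. Every word of the group has $d(x,y)>a-1$. Hence
\[
\sum_{y\text{ bad for }x}q^I_\lambda(y)\,2^{\jmath_{|I|}(x)-\lambda d(x,y)}\le(n+1)2^{\lambda-2t}.
\]
By (\ref{marg}), $Y^\lambda_I$ is bad for $X_I$ with probability at most $Cn2^{-t}$. A union bound proves (\ref{piece}).

\emph{Step 2: splicing.} Let $\bar q$ be the uniform average of the distributions
\[
q_\lambda^{[1,i]}\times q_{\lambda+1/n}^{[i+1,n]},\qquad\lambda\in\Lambda_n\setminus\{\bar\lambda\},\quad0\le i\le n .
\]
There are at most $Cn^2$ of them. We claim that typically
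\begin{equation}\label{qbar}
\bar q(B(X_1^n))\ge2^{-J_n-Cu}.
\end{equation}

Write $d_\lambda=d(X_1^n,Y^\lambda)$. By (\ref{joint}) and Lemma~\ref{L1},
\[
\Pr(d_{\bar\lambda}>nD)\le2^{-\bar\lambda nD}E2^{\jmath_{n,\bar\lambda}}\le2^{-n}\le\delta/10 .
\]
We may therefore assume that $d_{\bar\lambda}\le nD$. If $d_0\le nD$, then (\ref{piece}) with $\lambda=0$ and $I=[1,n]$ gives (\ref{qbar}).

Otherwise, there are neighbors $\lambda$ and $\lambda'=\lambda+1/n$ with $d_\lambda>nD\ge d_{\lambda'}$. Put $I=[1,i]$ and $I'=[i+1,n]$. As $i$ runs from $0$ to $n$, the sum $d_{I,\lambda}+d_{I',\lambda'}$ moves from $d_{\lambda'}$ to $d_\lambda$ in steps of size at most one. So, for some $i$,
\[
nD-1<d_{I,\lambda}+d_{I',\lambda'}\le nD .
\]
For this $i$, two applications of (\ref{piece}) give
\[
\big(q^I_\lambda\times q^{I'}_{\lambda'}\big)(B(X_1^n))\ge2^{\lambda nD-\jmath_{I,\lambda}-\jmath_{I',\lambda'}-Cu}.
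\]
By Lemma~\ref{L3}(a) and (b), typically $\jmath_{I,\lambda}+\jmath_{I',\lambda'}\le\jmath_{n,\lambda}+Cu$ for all $i$ and $\lambda$ at once. This proves (\ref{qbar}).

Lemma~\ref{L1} gives $E[2^{\iota_n}\bar q(B(X_1^n))]\le1$. By Markov's inequality and (\ref{qbar}), $\iota_n\le J_n+Cu$ outside the exceptional events.
\end{proof}

\begin{lemma}\label{Growth}
There is a constant $C$ such that, whenever $N\ge n+Cu$,
\[
\Pr\Big(\iota_N<\iota_n+\frac R2(N-n)-Cu\Big)\le\delta .
\]
\end{lemma}

\begin{proof}
Put $\eta=R/8$ and $I=[n+1,N]$. Let $C_1$ be a large constant, and take $N-n\ge C_1u$.

Suppose first that $n\ge C_1u$. We may assume that $1/n\le\eta$. By Lemma~\ref{L4}(c), typically, for all $\lambda\in\Lambda_n$,
\[
|\jmath_{n,\lambda}-nF(\lambda)|\le\eta n,\qquad\big|\jmath_{I,\lambda}-|I|F(\lambda)\big|\le\eta|I| .
\]
Let $\hat\lambda\in\Lambda_n$ attain $J_n$. The first inequality and Lemma~\ref{L4}(b) give $H(\hat\lambda)\ge R-3\eta$. The second then gives
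\[
\jmath_{I,\hat\lambda}-\hat\lambda|I|D\ge|I|R/2 .
\]
Apply Lemma~\ref{L3}(c) and (a) to $[1,N]$, for all $\lambda\in\Lambda_n$ at once. This yields
\[
\iota_N\ge\jmath_{N,\hat\lambda}-\hat\lambda ND-Cu\ge J_n+|I|R/2-Cu .
\]
Lemma~\ref{Splice}, applied with $\delta/10$, allows $J_n$ to be replaced by $\iota_n$.

Now suppose that $n<C_1u$. By (\ref{triv}), typically $\iota_n\le Cu$. Apply Lemmas~\ref{L3}(c) and~\ref{L4}(c) at a maximizer of $H$. They show that typically $\iota_N\ge N(R-\eta)-Cu$, and the claim follows.
\end{proof}

\section{Separation at finite block-length for $\psi$-mixing sources}\label{Sep}

\subsection{The separation theorem}

\begin{thm}\label{Main}
Consider $K$ independent, finite-alphabet, stationary $\psi$-mixing sources, with distortion levels $D_k>0$ and $R_k(D_k)>0$. There is a constant $C$ with the following property.

Let $n\ge1$ and $0<\delta\le1/4$. Each source has a compressor for its $n$-letter task which depends only on that task and on $\delta$. For every
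\[
N\ge n+C\log(n/\delta),
\]
there is a random transport code such that, over every black box $c$ for the $N$-letter tasks, the packet architecture has error at most
\[
\epsilon(c)+4K\delta .
\]
The box is used once, and its input has exactly the law of $N$ letters of the $K$ sources.
\end{thm}

\begin{proof}
For source $k$, use the compressor of Lemma~\ref{Comp} with maximum length $\lceil n\log|\mathbb Y_k|\rceil$. Let $m$ be the largest of these lengths.

The packet length $L_k$ is a function of the first $n$ letters, and hence of the first $N$. So Lemma~\ref{Trans} applies to the $N$-letter tasks with these $L_k$. For each source,
\[
L_k+\kappa\le\iota_n+\log\ln(1/\delta)+1+\log\frac{m+1}{\delta^2}\le\iota_n+Cu .
\]
If $N-n$ is a large enough multiple of $u$, Lemma~\ref{Growth} gives $\Pr(\iota_N<L_k+\kappa)\le\delta$. The right side of (\ref{tr}) is then at most $\epsilon(c)+3K\delta$. The compressors contribute at most $K\delta$.
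\end{proof}

\subsection{Packets of fixed length}

\begin{cor}\label{Fixed}
In the setting of Theorem~\ref{Main}, each black box $c$ admits a packet architecture with non-random packet lengths and error at most
\[
(K+1)\big(\epsilon(c)+3K\delta\big)^{1/(K+1)}+K\delta .
\]
Here the lengths may depend on $c$, and the input law need not be preserved.
\end{cor}

\begin{proof}
Put $\beta=(\epsilon(c)+3K\delta)^{1/(K+1)}$, and assume $\beta<1$. Let $a_k$ be the largest integer with $\Pr(L_k\ge a_k)\ge\beta$. The event that $L_k\ge a_k$ for all $k$ has probability at least $\beta^K$, whereas $E\,e(L_1,\ldots,L_K)\le\beta^{K+1}$. Hence there are $\ell_k\ge a_k$ with $e(\ell_1,\ldots,\ell_K)\le\beta$.

Pad each packet with leading zeros to length $\ell_k$, and send zeros if it is too long. The latter happens with probability less than $\beta$ in each session.
\end{proof}

\subsection{The logarithmic loss is necessary}

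\begin{prop}\label{Nec}
Let $X$ be i.i.d.\ uniform on $\{0,1\}$, with Hamming distortion and $0<D<1/2$. Let $c$ flip a uniformly chosen set of $r=\lfloor ND\rfloor$ of its $N$ input bits, so that $\epsilon(c)=0$. If a packet architecture over $c$ for $n\le N$ letters has error at most $\delta\le1/4$, then
\[
N-n\ge\gamma\min\{\log(1/\delta),N\}-C .
\]
\end{prop}

\begin{proof}
Let $b_n$ be the size of a Hamming ball of radius $nD$ in $\{0,1\}^n$, and put $\ell_0=\lfloor\log(2^n/b_n)\rfloor-2$. Packets shorter than $\ell_0$ are acceptable for at most a quarter of all source words. Thus $\Pr(L\ge\ell_0)\ge1/2$, and some $\ell\ge\ell_0$ has $e(\ell)\le2\delta$.

Fixing the randomness gives a deterministic code with $M=2^\ell$ messages and average error at most $2\delta$. Since $b_n\le b_N\le C\binom Nr$,
\[
M\binom Nr\ge\gamma2^n .
\]
Fix $D'\in(D,1/2)$. Up to radius $D'N$, successive binomial coefficients grow by a factor of at least $(1-D')/D'>1$. Put $t=\lceil C(N-n+1)\rceil$, with $C$ large, and $r'=r+t$. If $r'>D'N$ or $t>D^2N/4$, the claim is immediate. Otherwise,
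\begin{equation}\label{many}
M\binom N{r'}\ge\frac4D\,2^N .
\end{equation}

For a word $y$, consider the messages whose codewords differ from $y$ in exactly $r'$ positions. Each defines a set of $r'$ positions. Call such a message \emph{isolated} at $y$ if its set meets each of the others in fewer than $Dr'/2$ positions. If $j$ messages are isolated at $y$, the Cauchy--Schwarz inequality gives
\[
(jr')^2\le N\big(jr'+j^2Dr'/2\big).
\]
As $r'\ge DN$, this forces $j\le2/D$.

Choose a uniform message and flip $r'$ random positions of its codeword. By (\ref{many}), the message is not isolated at the resulting word with probability at least $1/2$. Now undo $t$ of the flips at random. This produces an output with the law given by $c$. If the message was not isolated, then with probability at least $(D/4)^t$ all the undone positions also belong to the set of one other message. In that case the output is at distance $r$ from both codewords.

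Given the output, all messages at distance $r$ are equally likely. Hence $2\delta\ge\frac14(D/4)^t$, which proves the claim.
\end{proof}

\section{Application to Markov chains of finite order}\label{Mark}

In this section it is assumed that the mixing coefficients are summable, in the sense that
\begin{equation}\label{sum}
\sum_{\tau\ge0}\min\{1,\psi(\tau)\}<\infty .
\end{equation}
For a stationary, irreducible, aperiodic Markov chain on a finite set, $\psi(\tau)$ decays exponentially \cite{Bra}. Thus (\ref{sum}) holds for such chains and for their letter-by-letter functions. This includes higher-order chains whose chain of states is irreducible and aperiodic. Since $R(\cdot)$ is convex, the differentiability assumed below fails for at most countably many $D$.

\begin{thm}\label{CLT}
Let $(X,d,D)$ be admissible and satisfy (\ref{sum}). Suppose that $R(\cdot)$ is differentiable at $D$, and put $\lambda^*=-R'(D)$. Then
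\[
V\triangleq\lim_{n\to\infty}\frac1n\Var(\jmath_{n,\lambda^*})
\]
exists in $[0,\infty)$, and $(\iota_n-nR)/\sqrt n$ converges in law to $\mathcal N(0,V)$.
\end{thm}

\begin{proof}
A bar over a random variable denotes subtraction of its mean.

\emph{Step 1: a moment bound.} Let $\xi_1,\ldots,\xi_r$ be functions of $X$ on disjoint non-empty intervals, ordered from left to right. Then
\begin{equation}\label{mom}
\Big\|\sum_i\bar\xi_i\Big\|_4\le C\sqrt r\,\max_i\|\xi_i\|_4 .
\end{equation}
To see this, let $\mathcal F_i$ be generated by the letters up to the end of the $i$th interval, and let it be trivial for $i\le0$. Write
\[
\bar\xi_i=\sum_{l\ge0}\big(E[\bar\xi_i|\mathcal F_{i-l}]-E[\bar\xi_i|\mathcal F_{i-l-1}]\big).
\]
For fixed $l$, the summands are martingale differences in $i$. Their $L^4$ norms are at most $2\|\bar\xi_i\|_4$, and for $l\ge1$ also at most $2\psi(l-1)\|\bar\xi_i\|_4$. Apply Burkholder's inequality for each $l$, and sum using (\ref{sum}).

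\emph{Step 2: approximation by block sums.} For $1\le T\le n$, cut $[1,n]$ into consecutive blocks of length $T$, the last possibly shorter. Let $\Sigma_{n,T}(\lambda)$ be the sum of $\bar\jmath_{I,\lambda}$ over these blocks.

Merge neighboring blocks in pairs, and repeat until one interval remains. Round $i$ has at most $n/(2^{i-1}T)$ mergers, on disjoint intervals. Each merger changes the uncentered sum by a term $\jmath_{I\cup I'}-\jmath_I-\jmath_{I'}$, whose $L^4$ norm is bounded by Lemma~\ref{L3}(a). Apply (\ref{mom}) to each round and sum the geometric series. This gives
\begin{equation}\label{blk}
\|\bar\jmath_{n,\lambda}-\Sigma_{n,T}(\lambda)\|_4\le C\sqrt{n/T}.
\end{equation}

We use the following classical theorem \cite[Theorem 18.5.4]{IL}. For a bounded, centered, stationary sequence with summable strong mixing coefficients, the variance of the sum of $r$ terms, divided by $r$, has a finite limit. The sum divided by $\sqrt r$ is asymptotically normal with that variance, which may be zero.

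By (\ref{sum}), this applies to the full blocks for each fixed $T$. So $\Sigma_{n,T}(\lambda^*)/\sqrt n$ converges in law to some $\mathcal N(0,V_T)$, and its variance tends to $V_T$. By (\ref{blk}), every limit point of $\|\bar\jmath_{n,\lambda^*}\|_2/\sqrt n$ is within $C/\sqrt T$ of $\sqrt{V_T}$. Let $T\to\infty$. It follows that $V$ exists, that $V_T\to V$, and that $\bar\jmath_{n,\lambda^*}/\sqrt n$ converges in law to $\mathcal N(0,V)$.

\emph{Step 3: uniformity in $\lambda$.} Put $G_n(\lambda)=\bar\jmath_{n,\lambda}/\sqrt n$ on $\Lambda_n$, and interpolate linearly. For distinct grid points with $|\lambda-\lambda'|\le1$, take $T=\lfloor1/|\lambda-\lambda'|\rfloor$. Lemma~\ref{L3}(b) and (\ref{mom}) give
\[
\|\Sigma_{n,T}(\lambda)-\Sigma_{n,T}(\lambda')\|_4\le C\sqrt{n/T}.
\]
Together with (\ref{blk}), this yields
\[
E|G_n(\lambda)-G_n(\lambda')|^4\le C|\lambda-\lambda'|^2 .
\]
The bound extends to all of $[0,\bar\lambda]$ by interpolation and the triangle inequality. Since $G_n(0)=0$, Kolmogorov's criterion shows that the $G_n$ are tight in $C[0,\bar\lambda]$.

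\emph{Step 4: conclusion.} By Lemma~\ref{L4}(a),
\[
J_n=\max_{\lambda\in\Lambda_n}\big(nH(\lambda)+\sqrt n\,G_n(\lambda)\big)+O(1).
\]
By Lemma~\ref{L4}(b) and (c), a point $\hat\lambda$ attaining $J_n$ tends to $\lambda^*$ in probability. Use $H(\hat\lambda)\le R$ for an upper bound, and the grid point nearest to $\lambda^*$ for a lower bound. Tightness then shows that $(J_n-nR)/\sqrt n-G_n(\lambda^*)\to0$ in probability.

By Lemma~\ref{L3}(b), $G_n(\lambda^*)-\bar\jmath_{n,\lambda^*}/\sqrt n\to0$ in probability. Finally, Lemma~\ref{Splice} with $\delta=1/n$ allows $J_n$ to be replaced by $\iota_n$.
\end{proof}

Consider a discrete memoryless channel with a unique capacity-achieving input, capacity $C_W>0$ and dispersion $V_W>0$. The dispersion is the variance of the information density under that input. Let $\epsilon^*(\nu,\ell)$ be the least average error probability for $2^\ell$ messages in $\nu$ channel uses. Strassen's theorem \cite{Str,PPV} states that
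\begin{equation}\label{str}
\epsilon^*(\nu,\ell)\to Q\big(z/\sqrt{V_W}\big)\quad\text{if }\nu\to\infty\text{ and }(\nu C_W-\ell)/\sqrt\nu\to z .
\end{equation}

\begin{cor}\label{Disp}
Assume the hypotheses of Theorem~\ref{CLT}.
\begin{itemize}
\item[(a)] For $0<\epsilon<1$, the least number of bits of a fixed-length source code with excess-distortion probability at most $\epsilon$ is
\[
nR+\sqrt{nV}\,Q^{-1}(\epsilon)+o(\sqrt n).
\]
\item[(b)] Let $n$ letters be sent in $\nu$ uses of a channel as above, where $\nu C_W=nR+z\sqrt n+o(\sqrt n)$. The least excess-distortion probability over all joint source-channel codes tends to
\[
Q\left(\frac z{\sqrt{V+V_WR/C_W}}\right),
\]
and packet architectures attain this limit.
\end{itemize}
\end{cor}

\begin{proof}
Take $\delta=1/n$. The packet length of Lemma~\ref{Comp} differs from $\iota_n$ by $O(\log n)$ with probability tending to one; here (\ref{triv}) deals with the truncation at $m$. So it obeys the same limit theorem.

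(a) Achievability follows by padding the packets. For the converse, take a codebook of $2^\ell$ words. By (\ref{KT}), the source words which it covers and which have $\iota_n>\ell+\log n$ have total probability at most $1/n$.

(b) A joint code, composed with the channel, is a black box $c$. By Theorem~\ref{Main}, it carries the packet for $n-O(\log n)$ letters. Let $L$ be the length of that packet. Since $e(\ell)\ge\epsilon^*(\nu,\ell)$,
\[
\epsilon(c)\ge E\,\epsilon^*(\nu,L)-4/n .
\]
By Theorem~\ref{CLT} and (\ref{str}), the right side tends to
\[
E\,Q\left(\frac{z-\sqrt V\,G}{\sqrt{V_WR/C_W}}\right),\qquad G\sim\mathcal N(0,1),
\]
which equals the stated limit.

For achievability, send the length of the $n$-letter packet in the first $\lceil n^{1/4}\rceil$ channel uses. It has $O(\log n)$ bits, so this fails with vanishing probability. Send the packet in the remaining uses with a best code for its length. Adding a shared random mask to the packet makes the error independent of its contents.
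\end{proof}

The exponent in Corollary~\ref{Fixed} is sharp. Take $K$ independent copies of a source with $V>0$, for instance a biased binary i.i.d.\ source under Hamming distortion \cite{KV12}. Let them share one terminal and one channel, with $KV_WR/C_W=V$ and $\nu C_W=KnR+z\sqrt n+O(1)$. An erasure channel with a suitable alphabet and erasure probability will do. The scheme just described has limiting error $Q\big(z/\sqrt{(K+1)V}\big)$.

With fixed lengths, the margin $z$ must be divided among the $K$ compressors and the channel. One of them receives at most $z/(K+1)$. By Corollary~\ref{Disp}(a) and (\ref{str}), the error (\ref{err}) is then at least $Q\big(z/((K+1)\sqrt V)\big)-o(1)$. As $z\to\infty$, the ratio of the logarithms of these two probabilities tends to $K+1$.

\section{Discussion}\label{Disc}

The transport code of Theorem~\ref{Main} does not depend on the box. The theorem therefore covers a medium known only to lie in a set, and each member of the set keeps its own error probability up to $4K\delta$. Since the input law is unchanged, so is the law of the energy or any other resource consumed inside the box. For one known box, averaging gives a deterministic code with the same bound on the end-to-end error.

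The loss can be taken in distortion rather than in letters. Take $N-n=O(\log(N/\delta))$ and reproduce the last $N-n$ letters arbitrarily. All $N$ letters are then delivered within distortion $D+O(\log(N/\delta)/N)$.

The first-order theorem of \cite{AMS2} is recovered from Lemma~\ref{Trans} with a constant length $\lfloor nR'\rfloor$, $R'<R$. Indeed, Lemmas~\ref{L4} and~\ref{Splice} show that $\iota_n/n\to R$ in probability.

Error exponents are not preserved. An exponentially small $\delta$ costs a linear number of letters in Theorem~\ref{Main}, and Proposition~\ref{Nec} shows that this cost can be unavoidable.

\section{Future research directions}

\begin{itemize}
\item Decide whether $\log(n/\delta)$ can be replaced by $\log(1/\delta)$ in Theorem~\ref{Main}. Proposition~\ref{Nec} leaves this open for constant $\delta$.
\item Determine the loss in letters for stationary ergodic sources which are not $\psi$-mixing. Theorem~\ref{One} applies to them, but the proof of Lemma~\ref{Growth} does not.
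\item Decide whether the rate-distortion function of a Markov source can have a corner where it is positive, and characterize the case $V=0$.
\item Extend Lemma~\ref{Splice} to continuous alphabets and unbounded distortion measures.
\end{itemize}

\appendix
\section{Proofs of properties of the information measures}\label{App}

\begin{proof}[Proof of Lemma~\ref{L1}]
Move $q$ towards the point mass at $v$. The derivative of $E\ln Z_q(S)$ in this direction is $E[w(S,v)/Z_q(S)]-1$, and it cannot be positive. This is (\ref{KT}). Averaging (\ref{KT}) over $q'$ gives the second claim. Summing it over $v$, and using $\sum_v w(s,v)\ge1$, gives the third.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
Let $q'$ be the product of the $q_{|I_i|,\lambda}$ and of any distribution on the uncovered letters. Then $Z_{q'}\ge2^{-\sum_i\jmath_{I_i}-\lambda g}$, so Lemma~\ref{L1} gives (\ref{up}).

For (\ref{low}), drop the distortion on the uncovered letters:
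\[
2^{\sum_i\jmath_{I_i}-\jmath_I}\le\sum_y q_{|I|,\lambda}(y)\prod_i2^{\jmath_{I_i}-\lambda d(X_{I_i},y_{I_i})}.
\]
The joint law of the $X_{I_i}$ is at most $(1+\psi(\tau))^{r-1}$ times the product of their laws. Under the product law, each factor has mean at most one, by stationarity and (\ref{KT}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
(a) The upper tail follows from (\ref{up}) with $g=0$. For the lower tail, fix $\tau$ with $\psi(\tau)\le1$. Obtain $I''$ from $I'$ by deleting the $\tau$ letters nearest to $I$, or all of them if there are fewer. Then
\[
\jmath_I+\jmath_{I'}-\jmath_{I\cup I'}=(\jmath_I+\jmath_{I''}-\jmath_{I\cup I'})+(\jmath_{I'}-\jmath_{I''}).
\]
By (\ref{low}), the first bracket exceeds $t/2$ with probability at most $2\cdot2^{-t/2}$. By (\ref{up}), the second does so with probability at most $2^{\bar\lambda\tau}2^{-t/2}$.

(b) Apply Lemma~\ref{L1} at $\lambda$ with $q'=q_{|I|,\lambda'}$. Here $Z_{q'}\ge2^{-\jmath_{I,\lambda'}-1}$, so $E2^{\jmath_{I,\lambda}-\jmath_{I,\lambda'}}\le2$. Exchange $\lambda$ and $\lambda'$, and use Markov's inequality.

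(c) Apply Lemma~\ref{L1} at $\lambda$ with $q'=q^*$. Here $Z_{q'}\ge2^{-\iota_n-\lambda nD}$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
(a) Put $a_n=E\jmath_{n,\lambda}$. By Lemma~\ref{L3}(a), $|a_{n+n'}-a_n-a_{n'}|\le C$. So $a_n+C$ is subadditive and $a_n-C$ is superadditive. Hence $F(\lambda)=\lim a_n/n$ exists, and $|a_n-nF(\lambda)|\le C$.

(b) The Lagrangian form of the finite-alphabet rate-distortion problem \cite[Section 9.4]{Gal}, \cite{Csi74} gives
\begin{align*}
E\jmath_{n,\lambda}&=\min\{I(X_1^n;Y)+\lambda E\,d(X_1^n,Y)\},\\
\min\{I(X_1^n;Y):E\,d(X_1^n,Y)\le nD\}&=\max_{\lambda\ge0}\,(E\jmath_{n,\lambda}-\lambda nD),
\end{align*}
where the minima are over the conditional laws of $Y$ given $X_1^n$. By Lemma~\ref{L1} and Jensen's inequality, $E\jmath_{n,\lambda}\le n\log|\mathbb Y|$. So the maximum is attained in $[0,\bar\lambda]$, and (a) gives $\max H=R$.

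The first formula shows that $F$ is non-decreasing and $1$-Lipschitz. As $0<D<1$, $H$ is $1$-Lipschitz too. Moreover, $R(D')\ge F(\lambda)-\lambda D'$ for every $D'>0$. A maximizer $\lambda$ of $H$ therefore gives a supporting line of slope $-\lambda$ to $R(\cdot)$ at $D$. This proves the last claim.

(c) We use blocks and gaps, as in \cite{AMS2}. Put $\theta=\eta^2/(16\bar\lambda^2)$, and choose $\tau$ with $\psi(\tau)\le\min\{1,\theta\}$. Place $r=\lfloor n/(T+\tau)\rfloor$ blocks of length $T$ in $[1,n]$, with gaps of length $\tau$. They leave $g\le r\tau+T+\tau$ letters uncovered. Let $\Sigma$ be the sum of $\jmath$ over the blocks.

Apply Hoeffding's inequality under the product law of the blocks. This gives
\[
\Pr\big(|\Sigma-ra_T|>\eta rT/4\big)\le2(1+\psi(\tau))^r\exp(-2\theta r)\le2\exp(-\theta r).
\]
By Lemma~\ref{L2},
\[
\Pr\big(|\jmath_n-\Sigma|>\bar\lambda g+\eta n/4\big)\le(1+2^r)2^{-\eta n/4}.
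\]
By (a), $|ra_T-nF(\lambda)|\le Cr+\bar\lambda g$.

Choose $T>8/\eta$ so large that $Cr+2\bar\lambda g\le\eta n/2$ for all large $n$. Both probabilities above are then exponentially small in $n$, uniformly in $\lambda$. The remaining values of $n$ are absorbed in the constant.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS1} M. Agarwal, S. Mitter and A. Sahai, Layered black-box, behavioral interconnection perspective and applications to problems in communications, Part I: i.i.d.\ sources, \emph{Commun. Inf. Syst.} 17(4), 2017.

\bibitem{AMS2} M. Agarwal, S. Mitter and A. Sahai, Layered black-box, behavioral interconnection perspective and applications to problems in communications, Part II: stationary sources satisfying $\psi$-mixing criterion, \emph{Commun. Inf. Syst.} 17(4), 2017.

\bibitem{BC} R. Bell and T. M. Cover, Game-theoretic optimal portfolios, \emph{Management Science} 34, 1988.

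\bibitem{Bra} R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, \emph{Probab. Surveys} 2, 2005.

\bibitem{Csi74} I. Csisz\'ar, On an extremum problem of information theory, \emph{Studia Sci. Math. Hungar.} 9, 1974.

\bibitem{Csi82} I. Csisz\'ar, On the error exponent of source-channel transmission with a distortion threshold, \emph{IEEE Trans. Inf. Theory} 28, 1982.

\bibitem{EF} N. Elkayam and M. Feder, One-shot information theory via the pairwise error probability: lossy, joint source-channel, erasure, and multiuser coding, arXiv:2608.15169, 2026.

\bibitem{Gal} R. G. Gallager, \emph{Information Theory and Reliable Communication}, Wiley, 1968.

\bibitem{IL} I. A. Ibragimov and Yu. V. Linnik, \emph{Independent and Stationary Sequences of Random Variables}, Wolters-Noordhoff, 1971.

\bibitem{IK} A. Ingber and Y. Kochman, The dispersion of lossy source coding, \emph{Proc. Data Compression Conference}, 2011.

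\bibitem{Kon} I. Kontoyiannis, Pointwise redundancy in lossy data compression and universal lossy data compression, \emph{IEEE Trans. Inf. Theory} 46, 2000.

\bibitem{KZ} I. Kontoyiannis and J. Zhang, Arbitrary source models and Bayesian codebooks in rate-distortion theory, \emph{IEEE Trans. Inf. Theory} 48, 2002.

\bibitem{KV12} V. Kostina and S. Verd\'u, Fixed-length lossy compression in the finite blocklength regime, \emph{IEEE Trans. Inf. Theory} 58, 2012.

\bibitem{KV13} V. Kostina and S. Verd\'u, Lossy joint source-channel coding in the finite blocklength regime, \emph{IEEE Trans. Inf. Theory} 59, 2013.

\bibitem{MVD} A. Mahmood, H. Viswanathan and J. Du, Lossy joint source-channel coding over unknown channels, arXiv:2606.07933, 2026.

\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u, Channel coding rate in the finite blocklength regime, \emph{IEEE Trans. Inf. Theory} 56, 2010.

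\bibitem{Str} V. Strassen, Asymptotische Absch\"atzungen in Shannons Informationstheorie, \emph{Trans. Third Prague Conf. Information Theory}, 1962.

\bibitem{TCDS} C. Tian, J. Chen, S. N. Diggavi and S. Shamai, Optimality and approximate optimality of source-channel separation in networks, \emph{IEEE Trans. Inf. Theory} 60, 2014.

\bibitem{TK} P. Tian and V. Kostina, The dispersion of the Gauss-Markov source, \emph{IEEE Trans. Inf. Theory} 65, 2019.

\bibitem{WIK} D. Wang, A. Ingber and Y. Kochman, The dispersion of joint source-channel coding, \emph{Proc. 49th Allerton Conference}, 2011.

\bibitem{YH} R. Yaguchi and M. Hayashi, Second order analysis for joint source-channel coding with general channel and Markovian source, \emph{IEEE Trans. Inf. Theory} 65, 2019.

\end{thebibliography}
\end{document}
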